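# Limits of projection for vehicle routing: the knapsack large multistar inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized large multistar inequalities for the Capacitated Vehicle Routing Problem (CVRP) can be separated by a minimum cut computation, and they describe the projection of a compact flow formulation. Letchford and Salazar-González showed that set partitioning formulations imply two larger classes: the *knapsack large multistar* (KLM) inequalities and a general-integer subclass of them. The complexity of separating these classes was left open.

For the directed CVRP with an unlimited fleet, we prove that:

- separation is $\Sigma_2^p$-complete for both classes, even at points that satisfy the degree equations and all rounded capacity and generalized large multistar inequalities;
- with demands in unary it is NP-complete, even if all demands exceed a quarter of the capacity, whereas it is easy if they all exceed a third;
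- deciding whether the KLM lower bound is at most a given number is $\Pi_2^p$-complete, so this bound is harder to compute than the CVRP optimum unless the polynomial hierarchy collapses;
- on some instances with $n$ customers, every linear formulation whose projection is exactly the relaxation defined by either class has size $2^{\Omega(n)}$, although the set partitioning formulation has size $O(n^3)$.

**Key words.** Vehicle routing – Multistar inequalities – Separation – Extended formulations

## 1. Introduction

There are two standard ways to use an exponentially large class of inequalities in a linear program. One can generate its members with a separation algorithm, or one can add variables so that the class arises by projection. For the *generalized large multistar* (GLM) inequalities of the CVRP, both ways work. Gouveia [7] obtained them by projecting a one-commodity flow formulation. Letchford and Salazar-González [11, Theorems 2–4] gave a general form of this result and of the associated minimum cut separation algorithm.

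A GLM inequality is built from the constraint that the load of a vehicle cannot exceed its capacity. Replacing this constraint by any valid inequality for the 0-1 knapsack polytope gives the KLM inequalities of Letchford, Eglese and Lysgaard [10]. It is shown in [11] that the set partitioning formulation implies all of them. When routes may revisit customers, it still implies those that come from the general integer knapsack polytope, which we call *integer KLM* (IKLM) inequalities. Section 4 of [11] points out the lack of an efficient separation algorithm for the first class, and of an explicit one for the second. The same authors later found a relaxation, solvable in pseudo-polynomial time, that satisfies every KLM inequality [12]. To our knowledge, the complexity of the two classes themselves has remained open.

The result of [12] might suggest that the theorems on GLM inequalities extend to KLM inequalities at pseudo-polynomial cost. We show that they do not, under the usual complexity assumptions for separation and unconditionally for projection. More precisely:

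- Separation is $\Sigma_2^p$-complete for both classes. With unary demands it is NP-complete, even when no vehicle can serve four customers (Theorem 1).
- Deciding whether the KLM bound is at most a given number is $\Pi_2^p$-complete, and coNP-complete with unary demands. This holds even under the triangle inequality (Theorem 2).
- On certain instances with polynomially bounded demands and at most three customers per vehicle, every polytope between the KLM and IKLM relaxations has extension complexity $2^{\Omega(n)}$ (Theorem 3).

The closest earlier results concern capacity inequalities. Diarrassouba [4] proved that separating rounded capacity inequalities is NP-hard. Lodi, Ralphs and Woeginger [13] proved $\Sigma_2^p$-completeness for the version whose right-hand side is an exact bin packing number. Neither class is implied by the set partitioning relaxation, and the points in Theorem 1 satisfy both. Other related hardness results concern cuts for the knapsack polytope (Del Pia et al. [2]) and testing whether a network supports every demand vector in a polytope (Chekuri et al. [1]).

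Section 2 contains definitions and an easy case. Section 3 establishes the hardness of an auxiliary problem about exactly full vehicles. We transfer this hardness to separation in Section 4, to the lower bound in Section 5, and to extended formulations in Section 6. Section 7 treats the undirected CVRP, and Section 8 concludes.

We work on the complete directed graph with depot $0$, customer set $V_c=\{1,\dots,n\}$ and arc set $A$. The demands $q_i$ and the capacity $Q$ are positive integers with $q_i\le Q$, and the number of vehicles is unrestricted. A set of customers *fits* if its total demand is at most $Q$. For $S\subseteq V_c$, the arcs leaving, entering and lying inside $S$ form the sets $\delta^+(S)$, $\delta^-(S)$ and $A(S)$. A *customer arc* is a member of $A(V_c)$. We write $x(F)$ for the sum of a vector $x$ over a set $F$, and $e_i$ for a unit vector. For $j\notin S$ we put $x(S:j)=\sum_{i\in S}(x_{ij}+x_{ji})$.

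## 2. The KLM inequalities: preliminaries

### 2.1. Definitions

Let $P_0$ be the set of $x\in\mathbb R^A_+$ that satisfy the degree equations $x(\delta^+(\{i\}))=x(\delta^-(\{i\}))=1$ for all $i\in V_c$. A point of $P_0$ is determined by its values on customer arcs, and it satisfies

$$x(\delta^+(S))=x(\delta^-(S))=|S|-x(A(S)).\tag{1}$$

Call $\alpha\in\mathbb R_+^{V_c}$ *admissible* if $\alpha\cdot y\le1$ for every $y\in\{0,1\}^{V_c}$ with $q\cdot y\le Q$. Call it *integer-admissible* if this holds for every $y\in\mathbb Z_+^{V_c}$ with $q\cdot y\le Q$. For $S\subseteq V_c$, define the slack

$$\sigma(S,\alpha)=x(\delta^+(S))-\alpha(S)-\sum_{j\in V_c\setminus S}\alpha_j\,x(S:j).\tag{2}$$

The inequality $\sigma(S,\alpha)\ge0$ is a KLM inequality when $\alpha$ is admissible, and an IKLM inequality when $\alpha$ is integer-admissible. The points of $P_0$ that satisfy the respective classes form polytopes $P_K\subseteq P_I$. Given arc costs $c$, the *KLM bound* is $\min\{c\cdot x:x\in P_K\}$.

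The choice $\alpha=q/Q$ gives the GLM inequalities. Unit vectors give the *subtour elimination* (SE) inequalities, since by (1)

$$\sigma(S,e_i)=x(\delta^+(S\cup\{i\}))-1.\tag{3}$$

By the *capacity inequalities* we mean $x(\delta^+(S))\ge \mathrm{bp}(S)$, where $\mathrm{bp}(S)$ is the least number of fitting sets that cover $S$. They dominate the SE and rounded capacity inequalities.

### 2.2. An easy case

A customer that is only loosely attached to the others can be dropped from $S$.

**Proposition 1.** *Let $x\in P_0$, let $\alpha$ be admissible and let $i\in S$. Suppose that $x(V_c\setminus\{i\}:i)\le1$, and that $\{i,j\}$ fits for every customer $j$ with $x_{ij}+x_{ji}>0$. Then $\sigma(S,\alpha)\ge\sigma(S\setminus\{i\},\alpha)$.*

*Proof.* By (1) and (2), the difference between the two slacks is

$$(1-\alpha_i)\bigl(1-x(S\setminus\{i\}:i)\bigr)-\sum_{j\in V_c\setminus S}\alpha_j(x_{ij}+x_{ji}).$$

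In every non-zero term of the sum, $\alpha_j\le1-\alpha_i$. The difference is therefore at least $(1-\alpha_i)(1-x(V_c\setminus\{i\}:i))\ge0$. □

**Proposition 2.** *Suppose that all demands exceed $Q/3$. Then $P_K=P_I$. This polytope consists of the $x\in P_0$ such that $x(V_c\setminus\{i\}:i)\le1$ for all $i$, and $x_{ij}=0$ whenever $\{i,j\}$ does not fit.*

*Proof.* The vector with all entries $1/2$ is integer-admissible, and with $S=\{i\}$ it gives the first condition. If $q_i+q_j>Q$ and $q_j\ge q_i$, then $e_j+e_i/2$ is integer-admissible, and with $S=\{j\}$ it gives $x_{ij}=x_{ji}=0$. Conversely, under the two conditions, repeated use of Proposition 1 gives $\sigma(S,\alpha)\ge\sigma(\emptyset,\alpha)=0$ for every admissible $\alpha$. □

### 2.3. Upper bounds on the complexity

The *separation problem* asks whether a given rational $x\in P_0$ violates some inequality of the class. The *bound problem* asks whether the KLM bound is at most a given rational $\gamma$.

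**Proposition 3.** *The separation problem is in $\Sigma_2^p$ for both classes, and the bound problem is in $\Pi_2^p$. If the demands and capacity are given in unary, these problems are in NP and coNP, respectively.*

*Proof.* The admissible vectors form a polytope defined by inequalities with integer coefficients of size at most $Q$, and so do the integer-admissible vectors. Since $\sigma$ is affine in $\alpha$, only the vertices matter, and these have polynomial encoding length.

A violation is certified by one pair $(S,\alpha)$. By linear programming duality, a bound greater than $\gamma$ is certified by at most $|A|$ such pairs. It remains to check that each $\alpha$ is admissible or integer-admissible. This check is in coNP, and dynamic programming performs it in polynomial time when $Q$ is unary. □

## 3. Full loads: an auxiliary problem

**Definition 1.** *A* weight system *consists of a finite set $U$ of types, distinct positive integers $w_u$ $(u\in U)$ with maximum $w^*$, and an integer $W$, such that:*

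*(W1) $2w_u>w^*$ for all $u$, and $2w^*<W$;*

*(W2) every $z\in\mathbb Z_+^U$ with $w\cdot z=W$ is a 0-1 vector.*

*The vectors in (W2) are the* full loads*, and $K$ denotes the convex cone that they generate.*

**Definition 2.** *A* test *consists of a weight system, a number $\tau>0$ and vectors $d_0,\dots,d_k\in\mathbb R^U$, where $k\ge1$, $|U|\ge2k+4$, $w\cdot d_0=\tau W$, and $w\cdot d_j=0$ for $j\ge1$. The test is* passed *if*

$$d(J):=d_0+\sum_{j\in J}d_j\in K\qquad\text{for all }J\subseteq\{1,\dots,k\}.$$

*It is* integral *if $\tau$ and the entries of the $d_j$ are integers, given in unary.*

We build weight systems by the usual device of writing several equations as the digits of one, as in Karp [9].

**Proposition 4.** *Let $a_u\in\mathbb Z^\Delta$ $(u\in U)$ be distinct vectors, let $b\in\mathbb Z^\Delta$, and let $\rho\ge3$ be an integer. Suppose that all entries have absolute value at most the positive integer $\Gamma$. Put $H=2\rho\Gamma+1$, $E=H^\Delta$, $B=10\rho E$ and $\varphi(a)=\sum_l a_lH^{l-1}$, and define*

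$$w_u=B+\varphi(a_u),\qquad W=\rho B+\varphi(b).$$

*These weights are distinct and satisfy (W1). A vector $z\in\mathbb Z_+^U$ has $w\cdot z=W$ if and only if $z(U)=\rho$ and $\sum_u z_ua_u=b$.*

*Proof.* If an integer vector $a$ has all entries below $H$ in absolute value, then $|\varphi(a)|<E$, and $\varphi(a)=0$ only for $a=0$. Hence the weights are distinct, $|w_u-B|<E$ and $|W-\rho B|<E$. This gives (W1).

Since $(\rho-1)(B+E)<W<(\rho+1)(B-E)$, every solution of $w\cdot z=W$ has $z(U)=\rho$. For such $z$ the equation becomes $\varphi(\sum_u z_ua_u-b)=0$, and the entries of the argument are below $H$ in absolute value. □

### 3.1. Small weights

Our first system consists of $p$ arrays of size $3\times3$, in which all rows and columns sum to zero. The arrays share their top row. Array $i\in\{1,\dots,p\}$ has rows $(r_l)$, $(s_{il})$ and $(t_{il})$, where $l=1,2,3$ and

$$r_1=(0,0,0,0,1),\qquad r_2=(0,0,0,0,3),\qquad r_3=(0,0,0,0,-4),$$

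$$s_{i1}=(1,0,i,i^2,0),\quad s_{i2}=(0,1,i,i^2,0),\quad s_{i3}=-s_{i1}-s_{i2},\quad t_{il}=-r_l-s_{il}.$$

Let $U$ be the set of these $6p+3$ distinct vectors, and apply Proposition 4 with $\rho=3$ and $b=0$. Then $W$ is polynomial in $p$, and every weight exceeds $W/4$.

Let $R,R_i,R_i'\in\{0,1\}^U$ be the incidence vectors of the three rows of array $i$, with $R$ the shared one. Let $C_{i1},C_{i2},C_{i3}$ be those of its columns. For $\kappa\ge0$ and $g\in\mathbb R^p$, put

$$D(\kappa,g)=\kappa R+\sum_{i=1}^p\bigl(R_i+R_i'+g_i(C_{i1}-C_{i2})\bigr).$$

**Proposition 5.** *The solutions $z\in\mathbb Z_+^U$ of $w\cdot z=W$ are exactly the rows and columns, so (W2) holds. Moreover, $D(\kappa,g)\in K$ if and only if $\|g\|_\infty\le1$ and $\|g\|_1\le\kappa$.*

*Proof.* Take three members of $U$, not necessarily distinct, with sum zero. Their first two coordinates leave only the following cases.

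- All three lie in the top row. The only zero-sum triple from $\{1,3,-4\}$ uses each number once, so they form that row.
- They are $r_{l'},s_{il},t_{jl}$. The third coordinate gives $i=j$ and the fifth gives $l'=l$, so they form a column.
- They are $s_{i1},s_{j2},s_{h3}$ or $t_{i1},t_{j2},t_{h3}$. Then $i+j=2h$ and $i^2+j^2=2h^2$. Hence $i=j=h$, and they form a row.

For the second claim, the identity $R+R_i+R_i'=C_{i1}+C_{i2}+C_{i3}$ shows that $D(\kappa,g)$ equals

$$(\kappa-\|g\|_1)R+\sum_i\Bigl((1-|g_i|)(R_i+R_i')+(|g_i|+g_i)C_{i1}+(|g_i|-g_i)C_{i2}+|g_i|C_{i3}\Bigr).$$

This proves sufficiency. Conversely, take a non-negative representation of $D(\kappa,g)$, with multiplier $\lambda_i$ on $R_i$ and $\lambda_{il}$ on $C_{il}$. The coordinates indexed by $s_{i1},s_{i2},s_{i3}$ give

$$\lambda_i+\lambda_{i1}=1+g_i,\qquad\lambda_i+\lambda_{i2}=1-g_i,\qquad\lambda_i+\lambda_{i3}=1.$$

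Thus $|g_i|\le\lambda_{i3}\le1$. The coordinate indexed by $r_3$ gives $\kappa\ge\sum_i\lambda_{i3}\ge\|g\|_1$. □

We now use the known connection between maximum cuts and maximising the 1-norm over an image of a cube (see Rohn [15]).

**Corollary 1.** *Deciding whether an integral test is passed is coNP-hard, even if $W$ is unary and all weights exceed $W/4$.*

*Proof.* Consider a graph with vertices $1,\dots,k$, none isolated, and $p$ edges. Deciding whether some cut has more than $\kappa$ edges, for a given integer $0\le\kappa\le p$, is NP-complete [6]. Orient the edges arbitrarily. If edge $i$ is $(a,b)$, put $g_i(J)=\mathbf 1_{a\in J}-\mathbf 1_{b\in J}$.

The vectors $d(J)=D(\kappa,g(J))$ define an integral test, with $\tau=\kappa+2p$ and $|U|\ge3k+3\ge2k+4$. By Proposition 5, it is passed exactly when every cut has at most $\kappa$ edges. □

### 3.2. Large weights

With weights in binary, a full load can encode a satisfying assignment. The vector $d(J)$, however, has to be written down without knowing that assignment. We achieve this through the standard passage to not-all-equal clauses, whose solutions come in complementary pairs.

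**Proposition 6.** *Deciding whether an integral test is passed is $\Pi_2^p$-hard.*

*Proof.* Consider a 3-CNF formula in variables $X_1,\dots,X_\nu$. Deciding whether every assignment to $X_1,\dots,X_k$ extends to a satisfying assignment is $\Pi_2^p$-complete [16, 17]. We may assume that $k\ge1$, that every variable occurs, and that no clause contains a variable together with its negation.

We write a system in non-negative integer unknowns, with one unknown for each type.

- For $i=0,\dots,\nu$, take a pair of unknowns with $y_i+\bar y_i=1$. For $i\ge1$, they are associated with the literals $X_i$ and $\neg X_i$.
- For each clause, take two more pairs, each with sum 1. Require that $y_0$, the unknowns of the three literals, and the first members of these two pairs have sum 3.
- For $i=1,\dots,k$, take four unknowns with
$$z_i^{00}+z_i^{01}+z_i^{10}+z_i^{11}=1,\qquad z_i^{10}+z_i^{11}=y_0,\qquad z_i^{01}+z_i^{11}=y_i.$$

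The unknowns are partitioned into pairs and quadruples, each with sum 1. Every solution is therefore a 0-1 vector with the same number $\rho\ge3$ of ones. By our assumptions on the formula, the columns of the system are distinct. Proposition 4 now gives, in polynomial time, a weight system whose full loads are the solutions. Clearly $|U|\ge2k+4$.

Interpret $X_i$ as true when $y_i\ne y_0$. A clause equation can be completed exactly when $y_0$ and the three literal unknowns are not all equal, that is, when the clause is satisfied. Furthermore, each solution has a *complement*, which is again a solution. It is obtained by exchanging the members of every pair, and exchanging $z_i^{ab}$ with $z_i^{1-a,1-b}$.

Let $d(J)$ equal 1 on both members of every pair. On $(z_i^{00},z_i^{01},z_i^{10},z_i^{11})$, let it equal $(0,1,1,0)$ if $i\in J$ and $(1,0,0,1)$ otherwise. This vector has the form $d_0+\sum_{j\in J}d_j$, and it satisfies the system with all constant terms doubled. We thus have an integral test with $\tau=2$.

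Consider the assignment to $X_1,\dots,X_k$ that makes exactly the variables indexed by $J$ true. If it extends to a satisfying assignment, then $d(J)$ is the sum of a corresponding solution and its complement, so $d(J)\in K$. Conversely, if $d(J)\in K$, then some full load has its support inside that of $d(J)$. This load encodes a satisfying extension. □

## 4. The KLM inequalities: separation

### 4.1. The instance

Fix a test, and put $\mu=|U|$, $\Lambda=5W$ and $Q=2\Lambda W$. To the types in $U$ we add a *hub* type $h$, a *filler* type $f$, and a *partner* type $\bar u$ for each $u\in U$. The demand of a customer depends only on its type:

$$q_u=2\Lambda w_u,\qquad q_h=\Lambda(W-w^*)-1,$$

$$q_f=2\Lambda w^*+2,\qquad q_{\bar u}=\Lambda(W+w^*-2w_u)+1.$$

These demands satisfy

$$q_h+q_u+q_{\bar u}=Q,\qquad 2q_h+q_f=Q,\qquad 2q_h+q_u<Q.\tag{4}$$

By (W1), every demand is at least $\Lambda$ and less than $Q/2$. In particular, any two customers fit. If all the $w_u$ exceed $W/4$, then all demands exceed $Q/4$.

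**Proposition 7.** *The multisets of types with total demand exactly $Q$ are the full loads of the weight system, the sets $\{h,u,\bar u\}$, and $\{h,h,f\}$.*

*Proof.* The listed multisets have demand $Q$. Conversely, let $z$ be the multiplicity vector of a multiset of demand $Q$. The integer $2z_f+\sum_u z_{\bar u}-z_h$ is divisible by $\Lambda$. The multiset has at most $2W$ members, so this integer has absolute value at most $4W<\Lambda$, and it is zero.

We can therefore use up the hubs by grouping two with each filler and one with each partner. A filler group already has demand $Q$. A partner group has demand $Q-q_u>Q/2$, so there is at most one. If there is one, the remaining types lie in $U$ and have total weight $w_u$. By (W1) and the distinctness of the weights, they consist of $u$ alone. If there are no groups, then $z$ is a full load. □

The instance has $k+2$ hub customers $v_{-1},v_0,v_1,\dots,v_k$. We call $v_{-1}$ the *parent* of $v_0$, and $v_0$ the parent of $v_1,\dots,v_k$. All other customers are *leaves*, and each hub has one leaf of each of the $2\mu+1$ non-hub types. There are two versions:

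- in the *private* version, different hubs have different leaves;
- in the *shared* version, all hubs have the same $2\mu+1$ leaves.

### 4.2. The fractional point

Let $\theta=1/(2\mu(k+2))$, and choose $\varepsilon>0$ with

$$\varepsilon\sum_{j=0}^k\|d_j\|_1\le\theta.\tag{5}$$

Since $\tau=w\cdot d_0/W\le\|d_0\|_1/2$, we also have $2\varepsilon\tau\le\theta$.

We start with the following weighted routes. The depot is omitted, and a type symbol stands for the leaf of that type belonging to the adjacent hub.

| Route | Weight of each |
|---|---|
| $(f,v_{-1},v_0)$, and $(f,v_0,v_j)$ for $1\le j\le k$ | $\theta$ |
| $(f,v_0)$ and $(v_0)$ | $\varepsilon\tau$ |
| $(\bar u,v,u)$, for each hub $v$ and each $u\in U$ | $m_v/\mu$ |

Here $m_{v_0}=1-(k+1)\theta-2\varepsilon\tau$, and $m_v=1-\theta$ for the other hubs. Thus $m_v\ge1/2$, and the routes through any hub have total weight 1. Every route fits, by (4).

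On the customer arcs, let $x$ be the weighted sum of these routes, with one modification: for $j=0,\dots,k$ and $u\in U$, add $\varepsilon d_{ju}$ to the arc from $v_j$ to its leaf of type $u$. The degree equations determine the depot arcs. We call $x$ the *star point* of the test.

We check that $x\in P_0$. The modified arcs are non-negative because $m_v/\mu\ge\theta$. Each $v_j$ with $j\ge0$ is the last customer on a route of weight $\theta$, so by (5) its outflow to customers remains at most 1. Finally, the customer arcs at any leaf have total value at most $(k+2)/\mu+\theta\le1$, in either version.

**Proposition 8.** *In both versions, the star point $x$ satisfies all GLM inequalities. If the test is passed, then $x\in P_K$. If it is not passed, then $x\notin P_I$.*

*Proof.* Let $\alpha$ be admissible. Proposition 1 applies to every leaf, so in proving that slacks are non-negative we may assume that $S$ consists of hubs.

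Each route meets such a set $S$ in consecutive customers, if at all. Define the *contribution* of a route that meets $S$ to be 1 minus the sum of $\alpha$ over its customers in $S$ and their neighbouring customers on the route. Other routes contribute zero. Contributions are non-negative, since the routes fit. Before the modification, $\sigma(S,\alpha)$ is the weighted sum of the contributions.

The modification leaves $x(\delta^+(S))$ unchanged. By (5), it lowers $\sigma(S,\alpha)$ by at most $\theta\alpha^*$, where $\alpha^*$ is the largest value of $\alpha$ on a leaf whose type is in $U$. There are three cases.

*Case 1: $S\subseteq\{v_{-1}\}$.* The modification has no effect on the slack, which is therefore non-negative.

*Case 2: $S$ contains a hub $v$ but not its parent $v'$.* The route $(f,v',v)$ has weight $\theta$ and contributes $1-\alpha_v-\alpha_{v'}$. This is at least $\alpha^*$, by the last relation in (4). Hence $\sigma(S,\alpha)\ge0$.

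*Case 3: $S=\{v_{-1},v_0\}\cup\{v_j:j\in J\}$ for some $J\subseteq\{1,\dots,k\}$.* Put

$$M=\sum_{v\in S}m_v\ge1,\qquad\Phi=(k+1)\theta+\varepsilon\tau.$$

Give each customer $i$ the coefficient 1 if $i\in S$, and $x(S:i)$ otherwise. Let $y\ge0$ be the vector of totals of these coefficients by type. On every route that meets $S$, each customer lies in $S$ or next to a member of $S$. Summing over these routes and including the modification, we obtain

$$t:=x(\delta^+(S))=M+\Phi+\varepsilon\tau,\tag{6}$$

$$y=\frac M\mu\sum_{u\in U}(e_h+e_u+e_{\bar u})+\Phi(2e_h+e_f)+\varepsilon d(J).\tag{7}$$

For a non-hub type $a$, let $\hat\alpha_a$ be the largest value of $\alpha$ on a customer of that type. Let $\beta_1\ge\beta_2$ be the two largest values of $\alpha$ on hubs. The hub coefficients are at most 1 and sum to $M+2\Phi$. The hubs therefore subtract from (2) at most

$$\beta_2(M+2\Phi)+(\beta_1-\beta_2)\le M\beta_1+\Phi(\beta_1+\beta_2).$$

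The leaves of type $a$ subtract at most $\hat\alpha_ay_a$. By (4), we have $\beta_1+\hat\alpha_u+\hat\alpha_{\bar u}\le1$ and $\beta_1+\beta_2+\hat\alpha_f\le1$. Together with (6) and (7), this gives

$$\sigma(S,\alpha)\ge\varepsilon\Bigl(\tau-\sum_{u\in U}\hat\alpha_u\,d(J)_u\Bigr).\tag{8}$$

For $\alpha=q/Q$, the right-hand side is zero. This proves the claim about GLM inequalities.

If the test is passed, then $d(J)$ is a non-negative combination of full loads. The multipliers sum to $\tau$, because $w\cdot d(J)=\tau W$. Each full load $z$ is a 0-1 vector, so admissibility gives $\sum_u\hat\alpha_uz_u\le1$. The right-hand side of (8) is then non-negative, and $x\in P_K$.

Finally, suppose that $d(J)\notin K$, and take $S$ as in Case 3. Let $Z$ be the convex hull of the non-negative integer vectors $z$, indexed by types, with $q\cdot z\le Q$. We claim that $y/t\notin Z$. By (6) and (7), $q\cdot y=tQ$. If $y/t$ were in $Z$, then $y$ would be a non-negative combination of the multisets in Proposition 7. The partner coordinates would force each $\{h,u,\bar u\}$ to have multiplier $M/\mu$. The coordinates in $U$ would then give $\varepsilon d(J)\in K$, a contradiction.

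The polytope $Z$ contains the unit vectors and is down-closed in the non-negative orthant. Hence there is $\alpha\ge0$ with $\alpha\cdot z\le1$ on $Z$ and $\alpha\cdot y>t$. Give each customer the value of $\alpha$ at its type. The resulting vector is integer-admissible, and its slack on $S$ is $t-\alpha\cdot y<0$. □

### 4.3. The complexity of separation

**Theorem 1.** *For both the KLM and the IKLM inequalities, the separation problem is $\Sigma_2^p$-complete. With the demands and capacity in unary it is NP-complete, even if $Q/4<q_i<Q/2$ for all $i$. Hardness holds for points of $P_0$ that satisfy all GLM and capacity inequalities.*

*Proof.* Membership is Proposition 3. Given an integral test, construct the private star point with equality in (5). By Proposition 8, it satisfies the GLM inequalities, and for either class it violates some member exactly when the test is not passed. Hardness follows from Proposition 6 and Corollary 1, since $Q=10W^2$.

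It remains to check the capacity inequalities. In the private version, the customer arcs in the support form a forest when directions are ignored, and each has value at most $1/2$. For non-empty $S$, equation (1) gives

$$x(\delta^+(S))\ge|S|-\frac{|S|-1}{2}\ge\lceil|S|/2\rceil.$$

This is at least $\mathrm{bp}(S)$, because any two customers fit. □

In view of Proposition 2, the denominator 4 cannot be replaced by 3 unless P = NP.

## 5. The KLM inequalities: the lower bound

To pass from separation to the bound, we add customers in such a way that the support of a fractional point determines all its values. Three-vertex switches of the kind used below are familiar from reductions for Hamiltonian circuits (compare Papadimitriou [14]). Here they force arcs to carry equal fractional values.

**Proposition 9.** *Let $x\in P_0$ have entries that are multiples of $1/N$, for an integer $N\ge2$. Suppose that the customer arcs in its support form a forest when directions are ignored, with no two joining the same pair. In time polynomial in $N$ and the input length, one can construct a CVRP instance, with polytopes $\bar P_0,\bar P_K,\bar P_I$, and a point $\bar x\in\bar P_0$ with support $F$, such that:*

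*(a) $\bar x$ is the only point of $\bar P_0$ that vanishes outside $F$ and satisfies the SE inequalities;*

*(b) if $x\in P_K$, then $\bar x\in\bar P_K$;*

*(c) if $x\notin P_I$, then $\bar x\notin\bar P_I$.*

*The new capacity is $O(nNQ)$.*

*Proof.* Keep the values of the customer arcs. Replace the depot arcs by the following paths, each of weight $1/N$:

- $Nx_{0i}$ paths of the form $(0,a,b,a',i)$, for each $i\in V_c$;
- $Nx_{i0}$ paths of the form $(i,a,b,a',0)$, for each $i\in V_c$;
- $N$ closed paths of the form $(0,s,a,b,a',0)$.

Here $s$ is a single new customer, while every path has its own triple $(a,b,a')$ of new customers. Number the triples $1,\dots,L$. Add, with weight $1-1/N$, the circuit

$$(0,a_1',b_1,a_1,a_2',b_2,a_2,\dots,a_L',b_L,a_L,0).$$

The resulting vector $\bar x$ satisfies the degree equations.

There are $\ell=3L+1=O(nN)$ new customers. Give them demand 1, multiply the old demands by $\ell+1$, and set the capacity to $(\ell+1)Q+\ell$. A set now fits exactly when its old members fitted before.

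*(a)* We first show that $\bar x$ satisfies the SE inequalities. Suppose that $S$ meets a triple. The long circuit both enters and leaves $S$. The path through that triple has an end at the depot, so it enters or leaves $S$. One of the equal numbers $\bar x(\delta^+(S))$ and $\bar x(\delta^-(S))$ is therefore at least 1. If a non-empty $S$ meets no triple, the support inside $S$ is acyclic. Some member of $S$ then receives all its inflow from outside.

Now let $x'$ be any point as in (a), and let $\lambda_l$ be its value on $(a_l,b_l)$. The in-degree equation at $b_l$ gives value $1-\lambda_l$ to $(a_l',b_l)$. The SE inequalities on pairs bound the values of $(b_l,a_l)$ and $(b_l,a_l')$ by $1-\lambda_l$ and $\lambda_l$. The out-degree equation at $b_l$ makes both bounds tight.

The degree equations at $a_l$ and $a_l'$ now show that the path arcs entering and leaving the triple have value $\lambda_l$. Likewise, the circuit arcs entering and leaving it have value $1-\lambda_l$. Consecutive triples share a circuit arc, so all the $\lambda_l$ are equal. The out-degree equation at $s$ gives $\lambda_l=1/N$.

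Thus $x'$ and $\bar x$ agree outside the forest of old customer arcs. The degree equations determine the values on that forest, by successive removal of pendant arcs. Hence $x'=\bar x$.

*(b)* Write $\bar\sigma$ for slacks at $\bar x$. Let $\alpha$ be admissible for the new instance, and let $\eta\le1$ be its sum over the new customers. Its sum over any fitting set of old customers is at most $1-\eta$. Therefore $\alpha$ is a convex combination of unit vectors on new customers and an old admissible vector $\alpha'$ extended by zero. The unit vectors have non-negative slack, by (3) and the SE inequalities.

For $\alpha'$, split $S$ into its new part $S_0$ and its old part $S_1$. Using (1) and $\alpha_j'\le1$, we get

$$\bar\sigma(S,\alpha')\ge\sigma(S_1,\alpha')+\bar x(\delta^+(S_0))-\sum_{j\text{ old}}\bar x(S_0:j).$$

Only the short paths contain arcs between old and new customers, and each contains at most one. If that arc has an end in $S_0$, then the path also leaves $S_0$, since it ends outside $S_0$. The last sum is thus at most $\bar x(\delta^+(S_0))$. It follows that $\bar\sigma(S,\alpha')\ge\sigma(S_1,\alpha')\ge0$.

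*(c)* An old integer-admissible vector, extended by zero, is integer-admissible for the new instance. By (1), its slack on any set of old customers is unchanged. □

**Theorem 2.** *The bound problem is $\Pi_2^p$-complete. With the demands and capacity in unary it is coNP-complete. Both statements hold in each of the following cases:*

*(i) all costs are 0 or 1, and $\gamma=0$;*

*(ii) all costs lie in $\{2,3,4\}$, and hence satisfy the triangle inequality.*

*The same is true for the bound given by the IKLM and SE inequalities together.*

*Proof.* Membership follows as in Proposition 3. For hardness, take the star points in the proof of Theorem 1. Their entries are multiples of $1/N$, where $N=\mu/\varepsilon$ is a polynomially bounded integer. Apply Proposition 9, and give cost 0 to the arcs in $F$ and cost 1 to all others. By Propositions 8 and 9, either bound is zero exactly when the test is passed. This proves (i).

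For (ii), work in the new instance, and let $\bar n$ be its number of customers. Put $\pi_{ij}=c_{i0}+c_{0j}-c_{ij}\le2$ on customer arcs, and let $C=\sum_i(c_{0i}+c_{i0})$. The degree equations give $c\cdot x=C-\pi\cdot x$.

In terms of customer arcs, the inequality $\sigma(S,\alpha)\ge0$ reads

$$x(A(S))+\sum_{j\in V_c\setminus S}\alpha_jx(S:j)\le|S|-\alpha(S).$$

Both relaxations are therefore down-closed in these coordinates. Consequently, replacing $\pi$ by its positive part $\pi^+$ does not change the maximum of $\pi\cdot x$.

Now give cost 2 to the depot arcs and cost $4-\pi^+_{ij}$ to the customer arcs. The objective becomes $4\bar n-\pi^+\cdot x$, so the bound is shifted by exactly $4\bar n-C$. Take this number as $\gamma$. □

The decision version of the CVRP is in NP, and case (i) asks only whether the bound is zero. This gives the following consequence.

**Corollary 2.** *Unless the polynomial hierarchy collapses, no polynomial-time algorithm approximates the KLM bound for non-negative costs within any finite factor, even with an oracle that solves the CVRP exactly.*

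## 6. The KLM inequalities: extended formulations

The *extension complexity* $\mathrm{xc}(P)$ of a polytope $P$ is the least number of inequalities in a linear system whose feasible region has $P$ as an affine image. Extra variables and equations are free, and the coefficients may be arbitrary reals. We use three known facts.

- A face of $P$ has extension complexity at most $\mathrm{xc}(P)$.
- A polytope with the origin in its interior has the same extension complexity as its polar. This follows from the factorisation theorem of Yannakakis [18] (see also [5]), since their slack matrices are transposes.
- The cut polytope $\mathrm{conv}\{\xi\xi^T:\xi\in\{-1,1\}^k\}$ has extension complexity at least $1.5^{k-1}$. It is affinely isomorphic to the correlation polytope of order $k-1$ [3], for which Kaibel and Weltge [8] proved this sharpening of the bound of Fiorini et al. [5].

**Theorem 3.** *For every $k\ge2$, there is an instance with $n=13k+9$ customers, capacity polynomial in $n$, and $Q/4<q_i<Q/2$ for all $i$, such that every polytope $P$ with $P_K\subseteq P\subseteq P_I$ satisfies*

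$$\mathrm{xc}(P)\ge1.5^{k-1}-2k^2.$$

*Proof.* Use the weight system of Subsection 3.1 with $p=k$, and the shared version of the instance. It has $(k+2)+2(6k+3)+1=13k+9$ customers.

For $J\subseteq\{1,\dots,k\}$, let $\xi(J)$ equal $1$ on $J$ and $-1$ elsewhere. Each matrix $G\in[-1,1]^{k\times k}$ defines a test by

$$d(J)=D(1,G\xi(J)),\qquad\tau=1+2k.$$

The vectors $d_0,\dots,d_k$ are affine in $G$. Fix one $\varepsilon>0$ that satisfies (5) for all these matrices. The star point $x(G)$ is then an affine function of $G$, and the instance does not depend on $G$.

By Propositions 5 and 8, we have $x(G)\in P$ exactly when $\|G\xi\|_1\le1$ for all $\xi\in\{-1,1\}^k$. Equivalently, $G$ belongs to

$$\mathcal B=\{G\in\mathbb R^{k\times k}:\eta^TG\xi\le1\text{ for all }\eta,\xi\in\{-1,1\}^k\}.$$

The polytope $\mathcal B$ lies in $[-1,1]^{k\times k}$ and has the origin in its interior. Given a formulation of $P$, add the equations $x=x(G)$ and the $2k^2$ bounds on the entries of $G$. This yields a formulation of $\mathcal B$, so $\mathrm{xc}(\mathcal B)\le\mathrm{xc}(P)+2k^2$.

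The polar of $\mathcal B$ is $\mathrm{conv}\{\eta\xi^T:\eta,\xi\in\{-1,1\}^k\}$. Its face on which the trace equals $k$ is the cut polytope. The three facts above give $\mathrm{xc}(\mathcal B)\ge1.5^{k-1}$. □

The exponent has the correct order for $P_K$. For a fixed $S$, the KLM inequalities say that the vector with entries 1 on $S$ and $x(S:j)$ elsewhere lies in $x(\delta^+(S))$ times the 0-1 knapsack polytope. This can be expressed with one non-negative multiplier for each fitting set. Hence $\mathrm{xc}(P_K)\le4^n+|A|$ for every instance.

In the instances of Theorem 3, no route has more than three customers. The set partitioning relaxation therefore has size $O(n^3)$, and by [11] its projection is contained in $P_K$. The one-commodity flow relaxation has size $O(n^2)$, and its projection contains $P_I$. The two exponentially complex polytopes thus lie between two compact ones.

## 7. The undirected CVRP

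The KLM inequalities were introduced in [10] for the undirected problem. With edge variables $\tilde x$, and with $\delta(S)$ the set of edges having exactly one end in $S$, they read

$$\tilde x(\delta(S))\ge2\alpha(S)+2\sum_{j\in V_c\setminus S}\alpha_j\sum_{i\in S}\tilde x_{ij}.$$

Map a star point $x$ to the vector with $\tilde x_{ij}=x_{ij}+x_{ji}$. The image satisfies the undirected degree equations and the usual edge bounds. The slack of every KLM or capacity inequality is exactly doubled, so Proposition 8 holds for the image. Since the map is linear, the proofs of Theorems 1 and 3 apply to the undirected CVRP as well. The construction in Proposition 9 depends on arc directions, and we claim Theorem 2 only for the directed problem.

## 8. Conclusion

The exact projection theorem for GLM inequalities has no analogue of polynomial or pseudo-polynomial size for the KLM or IKLM inequalities. Unless P = NP, neither class has a pseudo-polynomial separation algorithm. Both obstacles appear as soon as a vehicle can serve three customers. For general demands, the KLM bound lies one level above the CVRP in the polynomial hierarchy.

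These results concern the two classes on their own. Stronger relaxations that imply them can be much easier, as the set partitioning formulation with short routes and the formulations of [12] show. This gives a theoretical reason for the approach suggested in [11], in which such inequalities are enforced implicitly through additional variables.

The violations in our constructions are small. We do not know whether KLM separation remains hard when one seeks only inequalities that are violated by a fixed multiplicative factor.
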